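\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{\textbf{Existence of the value for the zero-sum optimal switching game with arbitrary private information and loop costs of fixed sign}}
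\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite horizon zero-sum switching games in continuous time in which each player has an arbitrary private filtration and sees the opponent's switches. The data are integrable, the switching costs are continuous, non-negative and consistent, and the net cost of each loop of modes has a fixed, non-zero sign. We prove that the game has a value in randomised strategies. Each player can come within $\eps$ of it using a number of switches and a grid of dates that do not depend on the information structure. The data may also be controlled, subject to uniform regularity conditions which we verify for a class of hidden diffusions observed in private noise.
\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91A15, 91A27, 91A55, 93E20, 49N25.

\smallskip
\noindent\textbf{JEL Classification:} C72, C73, D82.

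\smallskip
\noindent\textbf{Key words:} optimal switching games, asymmetric information, partial observation, non-free loop property, Hilbert's inequality.

\section{Zero-sum switching game with private information}

In a zero-sum switching game two agents move a system between finitely many operating modes, and each pays the other for every move. Such games have been treated analytically, through variational inequalities \cite{Yong,IK,TH}, and probabilistically, through backward stochastic differential equations (BSDEs). In the second approach the candidate value in mode $(i,j)$ is the process $Y^{i,j}$ in the doubly reflected system
\begin{equation}\label{eq:bsde}
\begin{gathered}
Y^{i,j}_s=h^{i,j}+\int_s^T f^{i,j}_t\,dt+\int_s^T\bigl(dK^{i,j,+}_t-dK^{i,j,-}_t\bigr)-\int_s^TZ^{i,j}_t\,dB_t,\\
\mathsf L^{i,j}\le Y^{i,j}\le \mathsf U^{i,j},\qquad (Y^{i,j}-\mathsf L^{i,j})\,dK^{i,j,+}=(\mathsf U^{i,j}-Y^{i,j})\,dK^{i,j,-}=0.
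\end{gathered}
\end{equation}
Here $K^{i,j,\pm}$ are increasing, $\mathsf L^{i,j}=\max_{k\ne i}(Y^{k,j}-\hat g^{i,k})$ and $\mathsf U^{i,j}=\min_{l\ne j}(Y^{i,l}+\check g^{j,l})$, where $\hat g$ and $\check g$ are the players' switching costs. Solutions are constructed in \cite{HT} for constant costs and bounded drivers, and in \cite{DHMZ} for Markovian data when one player's costs are smooth. A Markovian game with a shared cycle of modes is studied in \cite{HM}. Hamad\`ene, Martyr and Moriarty \cite{HMM} proved a verification theorem: a square-integrable solution of \eqref{eq:bsde}, if there is one, gives each player a non-anticipative strategy that guarantees $Y^{i,j}_0$.

In these works both players have complete information. Switching under partial information has been studied for a single agent \cite{LNO}. For Dynkin games, which are the building blocks of switching games, much more is known. After the Markovian results of \cite{Grun,GG}, De Angelis, Merkulov and Palczewski \cite{DMP} obtained a value for general private filtrations; see also \cite{DPS}. Differential games with observed actions have been solved by viscosity methods for particular information structures, such as finitely many types \cite{Card,CR} or a Brownian motion seen by one player \cite{GR}.

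The purpose of this paper is to prove that the switching game with observed switches has a value for \emph{every} pair of private filtrations. We assume integrable data and continuous, non-negative, consistent costs, such that the net cost of each loop has a non-zero sign depending on neither time nor chance. These conditions follow from the standing assumptions of \cite{HMM}, read pathwise (Remark~\ref{rem:hmm}). No solution of \eqref{eq:bsde} is needed, and no Markov or semimartingale property. The players need not even know their own costs. Under uniform regularity conditions the modes may also affect a hidden state and the players' signals. With two modes per player and positive costs, the sign condition is the weakest restriction on the range of the costs that guarantees a value. We obtain $\eps$-optimal strategies; we do not prove that exactly optimal ones exist, nor do we derive an equation for the value.

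The main difficulty does not arise in Dynkin games, which end at the first move. A switch is a signal, and the opponent can answer it at once. Since each player collects the other's costs, the payoff does not bound the length of such an exchange. If it can continue indefinitely then the faster player has an advantage, and there may be no value. Under complete information the non-free loop property excludes this, because $Y$ is continuous. Under private information every switch changes the public belief. It may disclose a new bit of an infinite private history, so beliefs need not settle in total variation. The usual bounds on their variation involve the entropy of the prior \cite{Neyman}, and information structures are not totally bounded in the distance defined by values of games \cite{GPR}.

We get round this with Lemma~\ref{lem:hilbert}. It shows that as public information accumulates, the value of a \emph{fixed} finite game varies slowly on average, uniformly over all information structures. We then start from a situation in which the gap between the upper and lower values is almost maximal. From there we construct a long exchange of switches during which both values stay close to those of fixed finite games. Somewhere in this exchange there must be a loop of almost zero cost.

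Several ingredients are classical. Finding a loop where a difference is maximal is the usual way to prove comparison for switching systems \cite{IK}. Splitting and recursion on posteriors come from \cite{AM,PZ}, and the linear description of strategies from \cite{vS}. The use of Hilbert's inequality on triangular arrays goes back to \cite{KP}.

Section~\ref{sec:setup} defines the game. Section~\ref{sec:main} states and proves the main theorem, relates it to \eqref{eq:bsde}, examines the sign condition, and ends with the diffusion framework.

\section{Probabilistic setup and notation}\label{sec:setup}

Fix $T\in(0,\infty)$ and any filtered probability space $(\Omega^\circ,\F^\circ,\mathbb F^\circ,\Prob^\circ)$. We work on its product $(\Omega,\F,\Prob)$ with $[0,1]^{\mathbb N}$, whose coordinates $R_1,R_2,\dots$ are independent and uniformly distributed.
\begin{itemize}
\item The filtration $\mathbb F$ is given by $\F_t=\F^\circ_t\vee\sigma(R_1,R_2,\dots)$.
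\item An \emph{information structure} is any pair $(\mathbb F^1,\mathbb F^2)$ of subfiltrations of $\mathbb F^\circ$. Player $p$ observes $\mathbb F^p$ and randomises using $R_p$. The variables $R_3,R_4,\dots$ appear only in the proofs.
\item The mode sets are $\Gamma^p=\{1,\dots,m_p\}$ with $m_p\ge2$. We put $\Gamma=\Gamma^1\times\Gamma^2$ and $m=m_1m_2$. On finite arrays, $|\cdot|$ is the maximum norm.
\item A \emph{grid} is a finite set $\pi\subset[0,T)$. Its \emph{mesh} is the largest gap between consecutive points of $\pi\cup\{0,T\}$.
\end{itemize}

\subsection{Costs, rewards and switching strategies}

A \emph{path} on $[s,T]$ is a left-continuous step function $a$ with finitely many steps. It \emph{switches} at $t\in[s,T)$ if $a_{t+}\ne a_t$, and $\#a$ is its number of switches. Let $\mathsf A^i_s$ (resp.\ $\mathsf B^j_s$) be the set of $\Gamma^1$-valued (resp.\ $\Gamma^2$-valued) paths on $[s,T]$ starting at $i$ (resp.\ $j$). Let $\mathcal U$ be the set of $\mathbb F$-adapted $\Gamma$-valued processes whose trajectories are paths on $[0,T]$.

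A \emph{data set} $\theta=(f,h,\hat g,\check g)$ consists of running rewards $f^\gamma\in L^1([0,T])$, terminal rewards $h^\gamma\in\mathbb R$, and switching costs $\hat g^{i,k},\check g^{j,l}\in C([0,T])$ with $\hat g^{i,i}=\check g^{j,j}=0$. Put
\begin{align*}
\|\theta\|&=\int_0^T|f_t|\,dt+|h|+\sup_t|\hat g_t|+\sup_t|\check g_t|,\\
\osc_\delta(\theta)&=\sup_{0\le t-r\le\delta}\Bigl(\int_r^t|f_v|\,dv+|\hat g_t-\hat g_r|+|\check g_t-\check g_r|\Bigr).
\end{align*}
The total payment from player 2 to player 1 along a path $u=(a,b)$ on $[s,T]$ is
\[
\R_s(\theta;u)=\int_s^Tf^{u_t}_t\,dt-\sum_{s\le t<T}\hat g_t^{a_t,a_{t+}}+\sum_{s\le t<T}\check g_t^{b_t,b_{t+}}+h^{u_T}.
\]
It is linear in $\theta$, and $|\R_s(\theta;a,b)|\le(1+\#a+\#b)\|\theta\|$.

The game is specified by a random data set $\theta^u$ for each $u\in\mathcal U$. We call the data \emph{uncontrolled} if $\theta^u=\theta$ does not depend on $u$, as in \cite{HMM}. They need not be adapted to any filtration.

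\begin{definition}[Strategies]
A \emph{strategy} for player 1 from $(s,i,j)$ is a map $\alpha\colon\Omega\times\mathsf B^j_s\to\mathsf A^i_s$ such that, for each $t$, $\alpha(\omega,b)_t$ is measurable with respect to
\[
\mathcal H_t=\bigl(\F^1_t\vee\sigma(R_1)\bigr)\otimes\sigma(b_r:s\le r\le t).
\]
It is a \emph{$\pi$-strategy} if it switches only at dates $t\in\pi$, and $\alpha(\omega,b)_{t+}$ is $\mathcal H_t$-measurable at those dates. Let $\mathscr A$ be the set of all strategies, and $\mathscr A^n_\pi$ the set of $\pi$-strategies making at most $n\le\infty$ switches. The sets $\mathscr B$ and $\mathscr B^n_\pi$ for player 2 are defined likewise from $\mathbb F^2$ and $R_2$.
\end{definition}

We omit $\omega$ from the notation. A general strategy may answer a switch at the same instant, whereas a $\pi$-strategy cannot.

\subsection{The zero-sum switching game}

Suppose at least one of $\alpha,\beta$ is a $\pi$-strategy. By induction over the dates of $\pi$ there is a unique $u=(a,b)$ with $a=\alpha(b)$ and $b=\beta(a)$, and it is $\mathbb F$-adapted. We call it the \emph{outcome}. For the game started at time $0$ in a given mode, put $J(\alpha,\beta)=\E[\R_0(\theta^u;u)]$. Under the assumptions below this is well defined, possibly infinite, since one player's costs are integrable. The \emph{lower and upper values} are
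\[
\check V=\sup_\pi\sup_{\alpha\in\mathscr A^\infty_\pi}\inf_{\beta\in\mathscr B}J(\alpha,\beta),\qquad
\hat V=\inf_\pi\inf_{\beta\in\mathscr B^\infty_\pi}\sup_{\alpha\in\mathscr A}J(\alpha,\beta).
\]
Grid strategies can be played against each other, so $\check V\le\hat V$.

\begin{definition}
The game \emph{has a value} $V$ if $\check V=\hat V=V$.
\end{definition}

Thus each player must secure $V$, up to any $\eps>0$, against an opponent who reacts without delay. Consider any classes of strategies which contain the grid strategies and on which $J$ is defined. Their lower and upper values lie in $[\check V,\hat V]$, so they too equal $V$.

\subsection{Assumptions}

\begin{definition}
A pair of modes $\gamma=(i,j)$, $\gamma'=(k,l)$ is a \emph{move of player $p$} if they differ in coordinate $p$ only. We write $\varphi^{\gamma,\gamma'}_t=-\hat g^{i,k}_t+\check g^{j,l}_t$. A \emph{loop} is a sequence $\gamma_0,\dots,\gamma_q=\gamma_0$ of modes linked by moves, with $q\ge2$ and $\gamma_1,\dots,\gamma_q$ distinct. Its \emph{cost} at time $t$ is $\sum_{r=1}^q\varphi_t^{\gamma_{r-1},\gamma_r}$. Let $\kappa(\theta)$ be the least absolute value of this cost over all loops and all $t\in[0,T]$.
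\end{definition}

\begin{assumption}\label{ass:costs}
For every $u\in\mathcal U$, almost surely, $\theta^u$ satisfies:
\begin{enumerate}
\item \emph{Non-negativity:} $\hat g\ge0$ and $\check g\ge0$.
\item \emph{Consistency:} for all indices, $\hat g^{i_1,i_3}\le\hat g^{i_1,i_2}+\hat g^{i_2,i_3}$, $\check g^{j_1,j_3}\le\check g^{j_1,j_2}+\check g^{j_2,j_3}$, and
\[
h^{k,j}-\hat g^{i,k}_T\le h^{i,j}\le h^{i,l}+\check g^{j,l}_T.
\]
\item \emph{Loop costs of fixed sign:} the cost of each loop is non-zero for all $t$. Its sign may depend on the loop, but not on $t$, $\omega$ or $u$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:control}
The dependence on the control satisfies:
\begin{enumerate}
\item \emph{Causality:} for deterministic $u$, $\theta^u$ is $\F^\circ$-measurable. For $u,u'\in\mathcal U$ the following holds almost surely for all $t$. If $u=u'$ on $(0,t]$, then the costs of $\theta^u$ and $\theta^{u'}$ agree on $[0,t]$, their running rewards agree a.e.\ on $[0,t]$, and, when $t=T$, their terminal rewards agree.
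\item \emph{Uniformity:} the family $(\|\theta^u\|)_{u\in\mathcal U}$ is uniformly integrable, and
\[
\lim_{\delta\downarrow0}\sup_u\E[\osc_\delta(\theta^u)]=0,\qquad\lim_{r\downarrow0}\sup_u\Prob(\kappa(\theta^u)\le r)=0.
\]
\item \emph{Continuity:} $\E\|\theta^u-\theta^{u'}\|\to0$ uniformly as $d(u,u')\coloneqq\E\int_0^T\one_{\{u_t\ne u'_t\}}dt\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:hmm}
For uncontrolled $\F^\circ$-measurable data satisfying Assumption~\ref{ass:costs}, Assumption~\ref{ass:control} says only that $\E\|\theta\|<\infty$. In \cite{HMM} the costs are continuous and adapted to a Brownian filtration. We read the non-free loop property there as holding almost surely for all $t$ simultaneously. Each loop cost then keeps its initial sign, which is deterministic. So both assumptions hold in that setting.
\end{remark}

\section{Existence of the value for the zero-sum game}\label{sec:main}

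\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:costs} and \ref{ass:control} hold. For every information structure and every initial mode:
\begin{enumerate}[(i)]
\item \emph{Existence of value:} the game has a value $V$.
\item \emph{Uniformly simple strategies:} for each $\eps>0$ there are $N\in\mathbb N$ and $\delta>0$, not depending on the information structure, such that for every grid $\pi$ of mesh at most $\delta$ there are $\alpha^\eps\in\mathscr A^N_\pi$ and $\beta^\eps\in\mathscr B^N_\pi$ with
\[
\inf_{\beta\in\mathscr B}J(\alpha^\eps,\beta)\ge V-\eps,\qquad\sup_{\alpha\in\mathscr A}J(\alpha,\beta^\eps)\le V+\eps.
\]
\item \emph{Irrelevance of relative speed:} if the players are confined to any two grids of mesh at most $\delta$, the resulting game has a value within $\eps$ of $V$.
\item \emph{Stability:} let $(\mathbb F^{1,k},\mathbb F^{2,k})_{k\ge1}$ be information structures such that, for each $p$ and $t$, the $\F^{p,k}_t$ increase with $k$ and generate $\F^p_t$. Then their values converge to $V$.
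\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Both assumptions are in force throughout this subsection. Put $C_0=\sup_u\E\|\theta^u\|$. \emph{No constant below depends on the information structure.} We first need to restart the game after some information has become public.

\begin{definition}[Positions]
A \emph{position} is a triple $z=(\G,\tau,H)$ with the following properties.
\begin{itemize}
\item $\G$ is a finite sub-$\sigma$-algebra of $\F^\circ\vee\sigma(R_3,\dots,R_k)$ for some $k$.
\item $\tau$ is a $\G$-measurable time in $[0,T]$, and each atom $A$ of $\G$ lies in $\F_{\tau(A)}$.
\item The history $H$ is $\G$-measurable and is the restriction to $[0,\tau]$ of an element of $\mathcal U$.
\end{itemize}
We write $z\preceq z'$ if $\G\subset\G'$, $\tau\le\tau'$ and $H'$ extends $H$.
\end{definition}

Let $H\oplus u$ equal $H$ on $[0,\tau]$ and $u$ on $(\tau,T]$. Given a $\G$-measurable mode $\gamma$, the \emph{game from $(z,\gamma)$} is played as follows. On each atom $A$ of $\G$ the players choose strategies from $(\tau(A),\gamma(A))$. If $u$ is the outcome then $H\oplus u\in\mathcal U$, and the payoff is $\E[\R_\tau(\theta^{H\oplus u};u)\mid\G]$. By causality, the payoff on an atom depends only on the choices made there. We optimise atom by atom, allow grids to depend on the atom, and ignore null atoms.

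Define the following $\G$-measurable functions of $(z,\gamma)$, where $n<\infty$.
\begin{itemize}
\item $\check V^n_\pi$ is the supremum over $\mathscr A^n_\pi$ of the infimum over $\mathscr B$ of the payoff, and $\check V^n=\sup_\pi\check V^n_\pi$.
\item $\hat V^n_\pi$ is the infimum over $\mathscr B^n_\pi$ of the supremum over $\mathscr A$, and $\hat V^n=\inf_\pi\hat V^n_\pi$.
\item $\Delta^n=\hat V^n-\check V^n\ge0$.
\end{itemize}
As $n$ grows, $\check V^n$ increases and $\hat V^n$ decreases. On $\{\tau=T\}$ both equal the conditional expectation of the terminal reward. Either player may refrain from switching, so
\begin{equation}\label{eq:bound}
\E[\Delta^n(z,\gamma)]\le2\sup_{u\in\mathcal U}\E\bigl[\|\theta^u\|\one_{\{\tau<T\}}\bigr].
\end{equation}
Finally put $\bar\varphi^{\gamma,\gamma'}(z)=\E[\varphi^{\gamma,\gamma'}_\tau\mid\G]$, using the costs of $\theta^u$ for any $u\in\mathcal U$ extending $H$.

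The first lemma is the counterpart of the barrier inequalities in \eqref{eq:bsde}.

\begin{lemma}\label{lem:barrier}
At any position, if $(\gamma,\gamma')$ is a move of player 1 then
\[
\hat V^n(\gamma)\ge\hat V^n(\gamma')+\bar\varphi^{\gamma,\gamma'},\qquad\check V^{n+1}(\gamma)\ge\check V^n(\gamma')+\bar\varphi^{\gamma,\gamma'}.
\]
If it is a move of player 2 then
\[
\check V^n(\gamma)\le\check V^n(\gamma')+\bar\varphi^{\gamma,\gamma'},\qquad\hat V^{n+1}(\gamma)\le\hat V^n(\gamma')+\bar\varphi^{\gamma,\gamma'}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=(i,j)$ and $\gamma'=(k,j)$, and fix an atom on which $\tau=s$. If $s=T$, use consistency of $h$. If $s<T$, changing $a_s$ from $k$ to $i$ is a bijection $\mathsf A^k_s\to\mathsf A^i_s$. It leaves $H\oplus u$ unchanged and, by the triangle inequality, lowers $\R_s$ by at most $\hat g^{i,k}_s$. It induces bijections between the sets $\mathscr A$, $\mathscr B$ and $\mathscr B^n_\pi$ of the two games, and maps $\mathscr A^n_\pi$ into $\mathscr A^{n+1}_{\pi\cup\{s\}}$. The first two inequalities follow, and the others are symmetric.
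\end{proof}

\subsubsection{Games on grids}

Fix an atom on which $\tau=s$, and restrict the players to $\mathscr A^{n_1}_{\pi^1}$ and $\mathscr B^{n_2}_{\pi^2}$. Let $\mathcal E$ be the finite set of pairs $u=(a,b)$ of paths from $(s,\gamma)$ that switch only on $\pi^1$ and $\pi^2$ respectively. The \emph{plans} of $\alpha$ and $\beta$ are the random vectors in $[0,1]^{\mathcal E}$ given by
\[
x^{a,b}=\Prob(\alpha(b)=a\mid\F^\circ),\qquad y^{a,b}=\Prob(\beta(a)=b\mid\F^\circ).
\]
The outcome is $(a,b)$ exactly when both of these events occur, and $R_1$, $R_2$, $\F^\circ\vee\G$ are independent. Hence the payoff is $\E[\langle x,y\rangle_Q\mid\G]$, where
\begin{equation}\label{eq:kernel}
\langle x,y\rangle_Q=\sum_{u\in\mathcal E}x^uy^uQ^u,\qquad Q^u=\R_\tau(\theta^{H\oplus u};u).
\end{equation}
We call $Q$ the \emph{kernel}. The sets $\mathcal X,\mathcal Y$ of plans depend only on the filtrations, the initial mode, the available dates, and $n_1,n_2$.

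\begin{lemma}\label{lem:finite}
For every integrable random vector $Q$, the function $\E\langle x,y\rangle_Q$ has a saddle point on $\mathcal X\times\mathcal Y$.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the dates in $\pi^1\cap[s,T)$. Let $x^{a,b}_k$ be the sum of $x^{a',b}$ over those $a'$ that make the same choices as $a$ at $t_1,\dots,t_k$. Every plan satisfies the following conditions almost surely:
\begin{itemize}
\item $x\ge0$, $x_0^{a,b}=1$, and $x^{a,b}=0$ if $\#a>n_1$;
\item $x^{a,b}_k$ has an $\F^1_{t_k}$-measurable version and depends on $b$ only through $b|_{[s,t_k]}$.
\end{itemize}
Conversely, any such $x$ is the plan of the strategy that makes its $k$th choice with probability $x^{a,b}_k/x^{a,b}_{k-1}$. (Let this strategy stop switching if the ratios fail to define a probability, if it has made $n_1$ switches, or once $b$ has switched outside $\pi^2$.)

So $\mathcal X$ is convex, bounded and closed in $L^2$, hence weakly compact, and the same holds for $\mathcal Y$. Plans are uniformly bounded, so by truncating $Q$ we see that the payoff is weakly continuous in each variable. By Sion's theorem \cite{Sion}, a function on a product of compact convex sets which is affine and continuous in each variable has a saddle point.
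\end{proof}

In particular the restricted game from $(z,\gamma)$ has optimal strategies and a value, which we denote by $v^{n_1,n_2}_{\pi^1,\pi^2}(z,\gamma)$.

\begin{lemma}\label{lem:grid}
For every $n\in\mathbb N$ and $\eps>0$ there is $\delta>0$ with the following property. For all $(z,\gamma)$ and all grids $\pi^1,\pi^2$ of mesh at most $\delta$, the variables $\check V^n$, $\check V^n_{\pi^1}$, $v^{n,\infty}_{\pi^1,\pi^2}$ are within $\eps$ of each other in $L^1$. So are $\hat V^n$, $\hat V^n_{\pi^2}$, $v^{\infty,n}_{\pi^1,\pi^2}$.
\end{lemma}

\begin{proof}
By symmetry we treat the first three. It suffices to find $\delta$ such that
\begin{equation}\label{eq:transfer}
\E[\check V^n_\pi]\ge\E[v^{n,\infty}_{\pi^1,\pi^2}]-\eps/2
\end{equation}
for all $\pi,\pi^1,\pi^2$ of mesh at most $\delta$. Indeed, $\check V^n_\pi$ increases when $\pi$ is refined, and $\check V^n_\pi\le v^{n,\infty}_{\pi,\pi^2}$. So \eqref{eq:transfer} shows that the means of $\check V^n$ and $v^{n,\infty}_{\pi^1,\pi^2}$ are at most $\E[\check V^n_{\pi^1}]+\eps/2$, while both variables dominate $\check V^n_{\pi^1}$.

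\emph{Step 1: postponing switches.} For a path $a$ on $[s,T]$ put $(\mathsf S_\pi a)_t=a_r$, where $r$ is the largest point of $\{s\}\cup(\pi\cap[s,t))$. This postpones each switch to the next strictly later date of $\pi$, and cancels it if there is none. Regard a cancelled switch as postponed to $T$. Each postponement lasts at most $\delta$, and changes the running reward and the cost together by at most $2\osc_\delta(\theta)$. By consistency, the switching player loses nothing by merging simultaneous switches or by dropping those at $T$. Hence
\begin{equation}\label{eq:delay}
\begin{aligned}
\R_s(\theta;\mathsf S_\pi a,b)&\ge\R_s(\theta;a,b)-2(\#a)\osc_\delta(\theta),\\
\R_s(\theta;a,\mathsf S_\pi b)&\le\R_s(\theta;a,b)+2(\#b)\osc_\delta(\theta).
\end{aligned}
\end{equation}

\emph{Step 2: simulation.} Let $\mathsf Tb$ be the path $b$ frozen after its $n'$th switch, with $n'$ to be chosen. On each atom take $\alpha^0$ optimal for $v^{n,\infty}_{\pi^1,\pi^2}$ and any $\beta\in\mathscr B$, and define
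\[
\alpha(b)=\mathsf S_\pi\,\alpha^0(\mathsf S_{\pi^2}\mathsf Tb),\qquad\beta^0(a)=\mathsf S_{\pi^2}\mathsf T\,\beta(\mathsf S_\pi a).
\]
Then $\alpha\in\mathscr A^n_\pi$ does not depend on $\beta$, and $\beta^0\in\mathscr B^\infty_{\pi^2}$. Let $(a^0,b^0)$ be the outcome of $(\alpha^0,\beta^0)$. The outcome of $(\alpha,\beta)$ is then $a=\mathsf S_\pi a^0$, $b=\beta(a)$, and we have $b^0=\mathsf S_{\pi^2}\mathsf Tb$.

Let $\theta$, $\theta'$, $\theta^0$ be the data for $H\oplus(a,b)$, $H\oplus(a,\mathsf Tb)$, $H\oplus(a^0,b^0)$ respectively. Since $\E[v^{n,\infty}_{\pi^1,\pi^2}]\le C_0$, we need only consider $\beta$ with $\E[\R_\tau(\theta;a,b)]\le C_0$. The expected total cost of $b$ is then at most $(n+2)C_0$. By optimality of $\alpha^0$, \eqref{eq:transfer} will follow from
\begin{equation}\label{eq:sim}
\E[\R_\tau(\theta;a,b)]\ge\E[\R_\tau(\theta^0;a^0,b^0)]-\eps/2.
\end{equation}

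\emph{Step 3: choice of $n'$.} Divide the switches of $b$ into consecutive blocks of $m_2$. Each complete block contains a loop of player 2, and at most $T/\delta_1$ blocks last longer than $\delta_1$. If $\kappa(\theta)>r$ and $m_2\osc_{\delta_1}(\theta)\le r/2$, each of the other complete blocks costs at least $r/2$. For large $n'$, Markov's inequality gives
\[
\Prob(\#b>n')\le\Prob(\kappa(\theta)\le r)+\Prob\bigl(m_2\osc_{\delta_1}(\theta)>r/2\bigr)+\frac{2(n+2)C_0}{r(\lfloor n'/m_2\rfloor-T/\delta_1)}.
\]
Choosing $r$, $\delta_1$ and $n'$ in turn makes this uniformly small. By causality, payments made before $b$ and $\mathsf Tb$ separate are the same under $\theta$ and $\theta'$. As costs are non-negative,
\[
\R_\tau(\theta;a,b)\ge\R_\tau(\theta';a,\mathsf Tb)-\bigl((n+1)\|\theta\|+\|\theta'\|\bigr)\one_{\{\#b>n'\}}.
\]
By uniform integrability we can fix $n'$, independently of $\delta$, so that the last term has mean at most $\eps/4$.

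\emph{Step 4: choice of $\delta$.} From \eqref{eq:delay} and linearity in the data,
\[
\R_\tau(\theta';a,\mathsf Tb)\ge\R_\tau(\theta^0;a^0,b^0)-2(n+n')\osc_\delta(\theta')-(1+n+n')\|\theta'-\theta^0\|.
\]
The controls defining $\theta'$ and $\theta^0$ are at $d$-distance at most $(n+n')\delta$. By Assumption~\ref{ass:control}, the last two terms have total mean at most $\eps/4$ for small $\delta$. This proves \eqref{eq:sim}.
\end{proof}

\subsubsection{Play until the first switch}

The next proposition takes the place of the Dynkin game used in \cite{HMM}. We let each player act optimally for the game in which only the opponent's switches are limited, and we stop at the first switch.

\begin{proposition}\label{prop:switch}
Let $(z,\gamma)$, $n\ge1$ and $\eta>0$ be given. There are a position $z'=(\G',\tau',H')\succeq z$, a $\G'$-measurable mode $\gamma'$, and a random variable $e\ge0$ with $\E[e]\le\eta$, such that:
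\begin{enumerate}[(a)]
\item $\E[\Delta^n(z',\gamma)]\ge\E[\Delta^n(z,\gamma)]-\eta$;
\item $(\gamma,\gamma')$ is a move on $\{\tau'<T\}$, while $\gamma'=\gamma$ on $\{\tau'=T\}$, and
\begin{align*}
\hat V^n(z',\gamma)&\le\hat V^{n-1}(z',\gamma')+\bar\varphi^{\gamma,\gamma'}(z')+e,\\
\check V^n(z',\gamma)&\ge\check V^{n-1}(z',\gamma')+\bar\varphi^{\gamma,\gamma'}(z')-e.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:grid} for $n$ and $\eta/(6m)$, and disjoint grids $\pi^1,\pi^2$ of mesh at most $\delta/2$. Write $\overline v$ for values of the type $v^{\infty,n}$ and $\underline v$ for those of the type $v^{n,\infty}$. Fix an atom $A$ of $\G$, and let $t_1<\dots<t_K$ be the dates of $\pi^1\cup\pi^2$ in $[\tau(A),T)$.

Let $w\in[0,1]$ be an $\F^\circ\vee\G$-measurable weight. Consider the grid games that start at $t_k$ in mode $c$, with history $H(A)\oplus\gamma$, in which only dates after $t_k$ are available and the kernel is multiplied by $w$. Denote their unconditional values by $\overline v_k(w,c)$ and $\underline v_k(w,c)$. Let $\overline v^-_k(w)$ and $\underline v^-_k(w)$ be the values when the initial mode is $\gamma$ and $t_k$ is also available. Put
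\[
G_k(w)=\overline v_k(w,\gamma)-\underline v_k(w,\gamma),
\]
and let $G_0(w)$ be the same difference for the games started at $\tau(A)$. Then $G_K=0$. Also $G_{k-1}=\overline v^-_k-\underline v^-_k$, because the running reward before $t_k$ cancels.

\emph{One date.} Suppose $t_k\in\pi^1$. Take a strategy of player 1 that is optimal for $\overline v^-_k(w)$. Let $\xi^c$ be the $\F^1_{t_k}$-measurable probability that its first choice leads to mode $c$, where $c=\gamma$ means no switch. Put
\[
q^c=\E[w\xi^c\varphi^{\gamma,c}_{t_k}]+\overline v_k(w\xi^c,c).
\]
Player 2 sees $c$ before his next date, and can then play optimally for $\overline v_k(w\xi^c,c)$. Therefore
\begin{equation}\label{eq:rec}
\overline v^-_k(w)\le\sum_cq^c.
\end{equation}
Player 1, for her part, can draw $c$ privately with probabilities $\xi^c$, then either move to $c$ or stay in $\gamma$, and continue optimally for the weight $w\xi^c$. Staying uses up none of her switches. Therefore
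\begin{equation}\label{eq:split}
\overline v^-_k(w)\ge\sum_c\max\{q^c,\overline v_k(w\xi^c,\gamma)\},\qquad\underline v^-_k(w)\ge\sum_c\underline v_k(w\xi^c,\gamma).
\end{equation}
Put $S^c=q^c-\overline v_k(w\xi^c,\gamma)$. Comparing \eqref{eq:rec} and \eqref{eq:split} gives
\begin{equation}\label{eq:step}
S^c\ge0,\qquad S^\gamma=0,\qquad G_{k-1}(w)\le\sum_c\bigl(G_k(w\xi^c)+S^c\bigr).
\end{equation}
If $t_k\in\pi^2$, take $\xi$ from a strategy of player 2 that is optimal for $\underline v^-_k(w)$. The symmetric argument gives \eqref{eq:step} with
\[
S^c=\underline v_k(w\xi^c,\gamma)-\underline v_k(w\xi^c,c)-\E[w\xi^c\varphi^{\gamma,c}_{t_k}].
\]

\emph{Construction.} Start with $w_1=\one_A$. At $t_k$ take the probabilities $\xi_k$ associated with $w_k$, and draw $c$ from them using a variable $R_l$, $l\ge3$, not used before. If $c\ne\gamma$, stop and set $(\tau',\gamma')=(t_k,c)$. Otherwise continue with $w_{k+1}=w_k\xi^\gamma_k$. If we never stop, set $(\tau',\gamma')=(T,\gamma)$. Do this on every atom. Then $\G'=\G\vee\sigma(\tau',\gamma')$ and $H'=(H\oplus\gamma)|_{[0,\tau']}$ define a position $z'\succeq z$.

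Let $\overline v(z',\cdot)$ and $\underline v(z',\cdot)$ be the grid values from $z'$ with the date $\tau'$ removed. The grids still have mesh at most $\delta$. For $c\ne\gamma$, the atom $A\cap\{\tau'=t_k,\gamma'=c\}$ has conditional probability $w_k\xi^c_k$ given $\F^\circ\vee\G$. So $\overline v_k(w_k\xi^c_k,\cdot)$ is the integral of $\overline v(z',\cdot)$ over this atom, and likewise for $\underline v$. Summing \eqref{eq:step} over dates and atoms yields
\begin{equation}\label{eq:sum}
\E[(\overline v-\underline v)(z,\gamma)]\le\E[(\overline v-\underline v)(z',\gamma)+S],
\end{equation}
where $S\ge0$ is given by
\[
S=\begin{cases}
\overline v(z',\gamma')+\bar\varphi^{\gamma,\gamma'}(z')-\overline v(z',\gamma)&\text{if player 1 moved},\\
\underline v(z',\gamma)-\underline v(z',\gamma')-\bar\varphi^{\gamma,\gamma'}(z')&\text{if player 2 moved},\\
0&\text{if }\tau'=T.
\end{cases}
\]

Put $e=\sum_{c\in\Gamma}\bigl(|\overline v-\hat V^n|+|\underline v-\check V^n|\bigr)(z',c)$. Then $\E[e]\le\eta/3$ by Lemma~\ref{lem:grid}, and $S\le e$ by Lemma~\ref{lem:barrier}. So the right side of \eqref{eq:sum} is at most $\E[\Delta^n(z',\gamma)]+2\eta/3$. The left side is at least $\E[\Delta^n(z,\gamma)]-\eta/3$, which proves (a).

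If player 1 moved, the first inequality in (b) follows from $S\ge0$ and $\hat V^n\le\hat V^{n-1}$, and the second from Lemma~\ref{lem:barrier}. The case of player 2 is symmetric. On $\{\tau'=T\}$ both inequalities are immediate.
\end{proof}

\subsubsection{Slow variation of values}

We use Hilbert's inequality \cite{MV} with a non-optimal constant: for finite real sequences,
\begin{equation}\label{eq:hilbert}
\Bigl|\sum_{k\ne\ell}\frac{p_\ell q_k}{\ell-k}\Bigr|\le4\Bigl(\sum_\ell p_\ell^2\Bigr)^{1/2}\Bigl(\sum_kq_k^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:hilbert}
Let $\mathcal X,\mathcal Y$ be the sets of plans of a grid game, and let $Q$ be a random vector with $\sum_u|Q^u|\le\Lambda$ for a constant $\Lambda$. Let $\G_0\subset\dots\subset\G_L$ be finite $\sigma$-algebras, $L\ge2$. Let $w_\ell$ be the value, atom by atom, of $\E[\langle x,y\rangle_Q\mid\G_\ell]$ on $\mathcal X\times\mathcal Y$. Then
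\[
\frac1L\sum_{\ell=0}^{L-1}\E\bigl[(w_{\ell+1}-w_\ell)^2\bigr]\le\frac{21\Lambda^2}{\log L}.
\]
\end{lemma}

\begin{proof}
Call a random vector a \emph{$\G_\ell$-plan} of a player if it agrees with one of that player's plans on each atom of $\G_\ell$. By Lemma~\ref{lem:finite} there are $\G_\ell$-plans $x_\ell,y_\ell$ such that
\[
\E[\langle x,y_\ell\rangle_Q\mid\G_\ell]\le w_\ell\le\E[\langle x_\ell,y\rangle_Q\mid\G_\ell]
\]
for all $\G_\ell$-plans $x,y$. For $0\le\ell<L$ put $D_\ell=\E[w_{\ell+1}\mid\G_\ell]-w_\ell$, and define the $\G_{\ell+1}$-plans
\[
(\tilde x_\ell,\tilde y_\ell)=\begin{cases}(x_{\ell+1},y_\ell)&\text{on }\{D_\ell\ge0\},\\(x_\ell,y_{\ell+1})&\text{on }\{D_\ell<0\}.\end{cases}
\]
If $k<\ell$, then $\tilde x_k,\tilde y_k$ are both $\G_\ell$-plans and $\G_{\ell+1}$-plans. Hence
\[
\E[\langle\tilde x_\ell,\tilde y_k\rangle_Q\mid\G_\ell]\ge w_\ell+D_\ell^+,\qquad\E[\langle\tilde x_k,\tilde y_\ell\rangle_Q\mid\G_\ell]\le w_\ell-D_\ell^-.
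\]
Subtract, take expectations, divide by $\ell-k$ and sum over $k<\ell$. This gives
\[
\sum_{\ell=1}^{L-1}\Bigl(1+\frac12+\dots+\frac1\ell\Bigr)\E|D_\ell|\le\E\Bigl[\sum_uQ^u\sum_{k\ne\ell}\frac{\tilde x^u_\ell\tilde y^u_k}{\ell-k}\Bigr]\le4\Lambda L,
\]
by \eqref{eq:hilbert} applied for each $u$ and $\omega$. The harmonic sum is at least $\frac12\log L$ when $\ell+1\ge\sqrt L$. Also $|w_\ell|\le\Lambda$ and $|D_\ell|\le2\Lambda$. Therefore
\[
\sum_{\ell<L}\E|D_\ell|\le2\Lambda\sqrt L+\frac{8\Lambda L}{\log L}\le\frac{10\Lambda L}{\log L}.
\]
The result now follows from the identity
\[
\sum_{\ell<L}\E[(w_{\ell+1}-w_\ell)^2]=\E[w_L^2-w_0^2]-2\sum_{\ell<L}\E[w_\ell D_\ell].\qedhere
\]
\end{proof}

Let $\Phi^N(z)$ be the vector with coordinates $\check V^N(z,\gamma)$, $\hat V^N(z,\gamma)$ and $\bar\varphi^{\gamma,\gamma'}(z)$, for $\gamma,\gamma'\in\Gamma$.

\begin{lemma}\label{lem:slow}
For every $N\in\mathbb N$ and $\eps>0$ there is $L$ such that every chain of positions $z_0\preceq\dots\preceq z_L$ has an index $q\le L-m$ with
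\[
\sum_{\ell=q+1}^{q+m}\E\bigl|\Phi^N(z_\ell)-\Phi^N(z_{\ell-1})\bigr|\le\eps.
\]
\end{lemma}

\begin{proof}
Write $z_\ell=(\G_\ell,\tau_\ell,H_\ell)$ and let $\eta>0$. We take $L=L_1L_2$ with $L_1$ a multiple of $m$. Among the $L_2$ consecutive blocks of $L_1$ steps there is one, say $p\le\ell\le p+L_1$, with
\begin{equation}\label{eq:short}
\E[\tau_{p+L_1}-\tau_p]\le T/L_2.
\end{equation}
We show that for large $L_1,L_2$, the $L^1$ norms of the increments of each coordinate of $\Phi^N$ have average at most $7\eta$ over this block. For small $\eta$, one of the $L_1/m$ sub-blocks of $m$ steps then has the required property.

Consider the coordinate $\check V^N(z_\ell,\gamma)$. By Lemma~\ref{lem:grid}, fix a deterministic grid $\pi$, with $k$ points say, such that it is within $\eta$ of $v_\ell\coloneqq v^{N,\infty}_{\pi,\pi}(z_\ell,\gamma)$ in $L^1$. Let $\mathcal E$ be the set of paths on $[0,T]$ that start at $\gamma$ and switch only on $\pi$. For $c\in\pi\cup\{T\}$ let $\mathcal X_c,\mathcal Y_c$ be the sets of plans of this grid game started at $(c,\gamma)$. We view them as vectors indexed by $\mathcal E$ that vanish on paths switching before $c$.

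Let $c_\ell$ be the first point of $\pi\cup\{T\}$ in $[\tau_\ell,T]$. By \eqref{eq:kernel}, $v_\ell$ is the value given $\G_\ell$ on $\mathcal X_{c_\ell}\times\mathcal Y_{c_\ell}$ for the kernel $Q^u_\ell=\R_{\tau_\ell}(\theta^{H_\ell\oplus u};u)$. We replace these kernels by a single bounded one. By uniform integrability, truncating $Q_p$ gives a kernel $Q$ with
\[
\sum_u|Q^u|\le\Lambda,\qquad\E\sum_u|Q^u-Q^u_p|\le\eta,
\]
where $\Lambda$ depends only on $\pi$ and $\eta$. If $\ell$ is in the block and $u$ does not switch before $\tau_\ell$, then
\[
|Q^u_\ell-Q^u_p|\le(2k+1)\|\theta^{H_\ell\oplus u}-\theta^{H_p\oplus u}\|+\osc_{\tau_\ell-\tau_p}(\theta^{H_p\oplus u}).
\]
By \eqref{eq:short} the two controls are at $d$-distance at most $T/L_2$. Moreover, for any $\delta>0$,
\[
\osc_{\tau_\ell-\tau_p}(\theta)\le\osc_\delta(\theta)+2\|\theta\|\one_{\{\tau_\ell-\tau_p>\delta\}}.
\]
By Assumption~\ref{ass:control} and \eqref{eq:short}, the bounds on $|Q^u_\ell-Q^u_p|$, summed over $u\in\mathcal E$, have mean at most $\eta$ once $L_2$ is large.

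Let $w^c_\ell$ be the value given $\G_\ell$ on $\mathcal X_c\times\mathcal Y_c$ for the kernel $Q$. Since plans take values in $[0,1]$, we have shown that $\E|\check V^N(z_\ell,\gamma)-w^{c_\ell}_\ell|\le3\eta$ on the block. Now
\[
|w^{c_\ell}_\ell-w^{c_{\ell-1}}_{\ell-1}|\le\sum_c|w^c_\ell-w^c_{\ell-1}|+2\Lambda\one_{\{c_\ell\ne c_{\ell-1}\}},
\]
and the non-decreasing sequence $(c_\ell)$ changes at most $k$ times. By Lemma~\ref{lem:hilbert} and the Cauchy--Schwarz inequality, the average in question is at most
\[
6\eta+(k+1)\Lambda\sqrt{21/\log L_1}+2k\Lambda/L_1,
\]
which is at most $7\eta$ for large $L_1$. The coordinates $\hat V^N$ are treated in the same way.

For $\bar\varphi$, use the costs of a control extending $H_L$. For large $L_2$, the estimate on $\osc$ shows that $\bar\varphi^{\gamma,\gamma'}(z_\ell)$ is within $2\eta$ in $L^1$ of $\E[\psi\mid\G_\ell]$, where $\psi$ is $\varphi^{\gamma,\gamma'}_{\tau_p}$ truncated at a level depending only on $\eta$. This is a bounded martingale. Its increments are orthogonal, so the average of their $L^1$ norms is $O(L_1^{-1/2})$.
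\end{proof}

\subsubsection{Closing the gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M_n$ be the supremum of $\E[\Delta^n(z,\gamma)]$ over all information structures, all positions $z$ and all $\G$-measurable modes $\gamma$. The sequence $(M_n)$ is non-increasing and lies in $[0,2C_0]$. We claim that its limit $M$ is zero.

Suppose $M>0$, and let $0<\eps\le M/8$. Choose $N$ with $M_N\le M+\eps$. Then take $L$ from Lemma~\ref{lem:slow} for $N$ and $\eps$. Finally choose an information structure and $(z_0,\gamma_0)$ with $\E[\Delta^{N+L}(z_0,\gamma_0)]\ge M-\eps$.

\emph{A long exchange.} For $\ell=1,\dots,L$ apply Proposition~\ref{prop:switch} to $(z_{\ell-1},\gamma_{\ell-1})$ with $n=n_\ell\coloneqq N+L+1-\ell$ and $\eta=\eps/L$. Call the result $(z_\ell,\gamma_\ell,e_\ell)$. Subtracting the two inequalities in (b) gives
\[
\Delta^{n_\ell-1}(z_\ell,\gamma_\ell)\ge\Delta^{n_\ell}(z_\ell,\gamma_{\ell-1})-2e_\ell.
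\]
Together with (a), this shows that the expected gap falls by at most $3\eta$ per step. Hence
\begin{equation}\label{eq:gap}
\E[\Delta^{n_\ell}(z_\ell,\gamma_{\ell-1})]\ge M-4\eps,\qquad1\le\ell\le L.
\end{equation}

\emph{Reduction to $N$ switches.} Put
\[
\rho_\ell=(\Delta^N-\Delta^{n_\ell})(z_\ell,\gamma_{\ell-1})=\bigl[(\hat V^N-\hat V^{n_\ell})+(\check V^{n_\ell}-\check V^N)\bigr](z_\ell,\gamma_{\ell-1}).
\]
Both differences in the bracket are non-negative. By \eqref{eq:gap} and the choice of $N$, $\E[\rho_\ell]\le5\eps$. Since $n_\ell-1\ge N$, part (b) yields
\begin{equation}\label{eq:tight}
\begin{aligned}
\hat V^N(z_\ell,\gamma_{\ell-1})&\le\hat V^N(z_\ell,\gamma_\ell)+\bar\varphi^{\gamma_{\ell-1},\gamma_\ell}(z_\ell)+e_\ell+\rho_\ell,\\
\check V^N(z_\ell,\gamma_{\ell-1})&\ge\check V^N(z_\ell,\gamma_\ell)+\bar\varphi^{\gamma_{\ell-1},\gamma_\ell}(z_\ell)-e_\ell-\rho_\ell.
\end{aligned}
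\end{equation}

\emph{An almost free loop.} Take $q$ from Lemma~\ref{lem:slow}, and put
\[
A=\{\tau_{q+m}<T\},\qquad W=\sum_{\ell=q+1}^{q+m}\bigl|\Phi^N(z_\ell)-\Phi^N(z_{\ell-1})\bigr|.
\]
Thus $\E[W]\le\eps$. On each atom of $\G_{q+m}$ contained in $A$, the $m+1$ modes $\gamma_q,\dots,\gamma_{q+m}$ are constant and linked by moves. A consecutive string of them is therefore a loop. For $q<\ell\le q+m$ we may replace $z_\ell$ by $z_{q+m}$ in \eqref{eq:tight}, with an error of at most $3W$. Sum each line around the loop. The values cancel, leaving
\[
\Bigl|\sum_{\text{loop}}\bar\varphi^{\gamma_{\ell-1},\gamma_\ell}(z_{q+m})\Bigr|\le3mW+\sum_{\ell=q+1}^{q+m}(e_\ell+\rho_\ell).
\]
Let $u\in\mathcal U$ extend $H_L$. Because the loop's cost has a fixed sign, the left side is at least $\E[\kappa(\theta^u)\mid\G_{q+m}]$. Consequently
\begin{equation}\label{eq:free}
\E[\kappa(\theta^u)\one_A]\le9m\eps.
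\end{equation}

On the other hand, \eqref{eq:bound} and \eqref{eq:gap} give $\sup_{u'}\E[\|\theta^{u'}\|\one_A]\ge M/4$. By uniform integrability, $\Prob(A)\ge p_0$ for some $p_0>0$ that does not depend on $\eps$. Choose $r>0$ with $\sup_{u'}\Prob(\kappa(\theta^{u'})\le r)\le p_0/2$. Then \eqref{eq:free} gives $rp_0/2\le9m\eps$, which is false for small $\eps$. Hence $M=0$.

\emph{Proof of (i) and (ii).} The original game is the game from the position with trivial $\G$ and $\tau=0$. There $\check V^N\le\check V\le\hat V\le\hat V^N\le\check V^N+M_N$ for every $N$, which proves (i). Given $\eps$, choose $N$ with $M_N\le\eps/3$, and take $\delta$ from Lemma~\ref{lem:grid} for $N$ and $\eps/3$. Then $\check V^N_\pi\ge V-2\eps/3$ and $\hat V^N_\pi\le V+2\eps/3$ whenever $\pi$ has mesh at most $\delta$. This proves (ii).

\emph{Proof of (iii).} The restricted game has a value by Lemma~\ref{lem:finite}, and the strategies in (ii) are available in it.

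\emph{Proof of (iv).} Since $\delta$ in (iii) does not depend on the information structure, it is enough to treat a fixed grid game. Denote its values by $v_k$ and $v$. Take an optimal plan $x$ for $\mathbb F^1$, written as a product of choice probabilities as in Lemma~\ref{lem:finite}. Replace each probability used at a date $t$ by its conditional expectation given $\F^{1,k}_t$. By martingale convergence, the resulting plans converge to $x$ boundedly and almost surely. They therefore guarantee $v-o(1)$ against all plans for $\mathbb F^2$, which include those for $\mathbb F^{2,k}$. So $\liminf v_k\ge v$, and symmetrically $\limsup v_k\le v$.
\end{proof}

\subsection{Complete information and the sign condition}

Under complete information the value agrees with any solution of \eqref{eq:bsde}. The proof combines Theorem~\ref{thm:main} with the verification argument of \cite{HMM}.

\begin{proposition}
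Let $\mathbb F^1=\mathbb F^2=\mathbb F^\circ$ be the completed filtration of a Brownian motion $B$. Let the data be uncontrolled, adapted and integrable, and satisfy Assumption~\ref{ass:costs} with strict triangle inequalities for $i_1\ne i_2\ne i_3$ and $j_1\ne j_2\ne j_3$. Suppose \eqref{eq:bsde} has an adapted solution with $Y,K^\pm$ continuous and $\E\int_0^T|Z_t|^2dt<\infty$. Then the value from mode $\gamma$ is $Y^\gamma_0$.
\end{proposition}

\begin{proof}
Define $\beta$ as follows. In mode $j$, player 2 switches at the first $t<T$ at which $Y_t^{a_{t+},j}=\mathsf U_t^{a_{t+},j}$, to the least index attaining the minimum in $\mathsf U$. The strict triangle inequality prevents a second switch at the same instant. Switches cannot accumulate while $a$ is constant, since by continuity some loop of player 2 would have zero cost at the accumulation time. So $\beta\in\mathscr B$.

Let $u$ be the outcome against a grid strategy. Between switches, $dK^{u_t,-}=0$. The quantity $Y^{\gamma''}+\varphi^{\gamma',\gamma''}-Y^{\gamma'}$ is non-positive at a move $(\gamma',\gamma'')$ of player 1, and zero at a move of player 2. At a common switching time we count player 1's move first. Adding up gives
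\[
\R_0(\theta;u)\le Y^\gamma_0+\int_0^TZ^{u_t}_t\,dB_t.
\]
Hence $\check V\le Y_0^\gamma$, and symmetrically $\hat V\ge Y_0^\gamma$. By Theorem~\ref{thm:main}, both are equalities.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $m_1=m_2=2$, and let $\mathcal C\subset(0,\infty)^4$ be a non-empty set of cost vectors $(\hat g^{1,2},\hat g^{2,1},\check g^{1,2},\check g^{2,1})$. Put $\chi=\check g^{1,2}+\check g^{2,1}-\hat g^{1,2}-\hat g^{2,1}$. The following are equivalent.
\begin{enumerate}[(a)]
\item On every probability space, every game with uncontrolled, integrable, consistent data and costs in $\mathcal C$ has a value under every information structure.
\item Either $\chi>0$ throughout $\mathcal C$, or $\chi<0$ throughout $\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{proof}
A loop is either a round trip by one player or a tour of all four modes, and a tour costs $\chi$. So (b) implies (a) by Theorem~\ref{thm:main}.

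If (b) fails, there is a random cost vector taking at most two values in $\mathcal C$ with $\E[\chi]=0$. Keep it constant in time, and let $C$ be the mean of the sum of its four entries. Take trivial filtrations, $h=0$, $f^{i,j}=\lambda\one_{\{i\ne j\}}$ and initial mode $(2,1)$. The costs are then independent of the play, so in expectation a round trip by one player cancels a round trip by the other.

Against any grid strategy, player 1 can use $a_t=3-b_t$. The modes then always differ and the players switch equally often, so $\hat V\ge\lambda T-C$. Likewise player 2 can use $b_t=a_t$ for $t>0$. The running reward is then zero and the numbers of switches differ by at most one, so $\check V\le C$. If $\lambda T>2C$ there is no value.
\end{proof}

\begin{remark}
In this example $\chi$ can be non-zero almost surely. So when the costs are not observed, the pathwise non-free loop property alone does not guarantee a value.
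\end{remark}

\subsection{The diffusion framework}

Let $(B,O^1,O^2)$ be a multidimensional $\mathbb F^\circ$-Brownian motion. Let $X_0$ be an $\F^\circ_0$-measurable vector in $\mathbb R^k$ with moments of all orders. For $u\in\mathcal U$ define a state $X^u$ and a density $\zeta^u$ by
\begin{align*}
dX^u_t&=\mu^{u_t}(t,X^u_t)\,dt+\sigma^{u_t}(t,X^u_t)\,dB_t,&X^u_0&=X_0,\\
d\zeta^u_t&=\zeta^u_t\sum_{p=1,2}\lambda^{p,u_t}(t,X^u_t)\cdot dO^p_t,&\zeta^u_0&=1.
\end{align*}
For bounded $\lambda$, Girsanov's theorem shows that under $\Prob^u=\zeta^u_T\Prob$ the process $O^p$ is an observation of $\int\lambda^{p,u_t}(t,X^u_t)\,dt$ in Brownian noise. The modes thus affect both the state and the signals.

Let $\bar\theta(X^u)$ be the data set obtained by evaluating deterministic functions $\bar f,\hat{\bar g},\check{\bar g}$ at $(t,X^u_t)$, and $\bar h$ at $X^u_T$. The payoff of an outcome $u$ is the $\Prob^u$-expectation of $\R_0(\bar\theta(X^u);u)$.

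\begin{theorem}
Assume that:
\begin{enumerate}[a)]
\item $\mu^\gamma$, $\sigma^\gamma$ and $\lambda^{p,\gamma}$ are continuous, and Lipschitz in $x$ uniformly in $t$, and $\lambda^{p,\gamma}$ is bounded;
\item $\bar f,\bar h,\hat{\bar g},\check{\bar g}$ are continuous with polynomial growth, non-negativity and consistency hold pointwise, and no loop cost vanishes anywhere on $[0,T]\times\mathbb R^k$.
\end{enumerate}
Then all the conclusions of Theorem~\ref{thm:main} hold for every information structure. In particular the game has a value when player $p$ observes only $O^p$, a private $\F^\circ_0$-measurable signal, and the switches.
\end{theorem}

\begin{proof}
Let $\theta^u$ be $\bar\theta(X^u)$ with all rewards and costs at time $t$ multiplied by $\zeta^u_t$. Since $\zeta^u$ is a martingale, optional stopping and monotone convergence show that the payoff equals $\E[\R_0(\theta^u;u)]$. Assumption~\ref{ass:costs} holds because $\zeta^u>0$ and $[0,T]\times\mathbb R^k$ is connected. It remains to check Assumption~\ref{ass:control}.

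Causality follows from pathwise uniqueness up to the time $\inf\{t>0:u_t\ne u'_t\}\wedge T$.

The suprema of $|X^u|$, $\zeta^u$ and $1/\zeta^u$ have moments of all orders, bounded uniformly in $u$. By Kolmogorov's criterion the laws of $(X^u,\zeta^u)$ are tight. The functions in b) are uniformly continuous on compact sets, and the loop costs are bounded away from zero there. This gives uniformity.

Finally, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{multline*}
\E\Bigl[\sup_t|X^u_t-X^{u'}_t|^2+\sup_t|\log\zeta^u_t-\log\zeta^{u'}_t|^2\Bigr]\\
\le C\,\E\Bigl[\bigl(1+\sup_t|X^u_t|^2\bigr)\int_0^T\one_{\{u_t\ne u'_t\}}dt\Bigr]\le C'd(u,u')^{1/2}.
\end{multline*}
So $\|\theta^u-\theta^{u'}\|\to0$ in probability, uniformly as $d(u,u')\to0$. By uniform integrability the convergence holds in $L^1$, which gives continuity.
\end{proof}

\end{document}
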